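# Entropy Integrals and the Optimal Tracking Error of Regression Functions in Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which changes of a regression function can be followed at every instant, and how accurately. One noisy observation arrives per step, and the inputs are independent with a known distribution. The changes over $m$ steps (higher differences if $H>1$) belong to $\delta m^H D$, where $H>0$, the speed $\delta$, and a bounded symmetric convex set of functions $D$ are given. The answer is expressed by an entropy integral $J_H(D)$. 1) Let the outputs have conditional second moments at most $\sigma^2$, and let $D$ consist of bounded functions. As $\delta\to0$, the minimax steady-state mean integrated squared error equals $\sigma^{4H/(2H+1)}\delta^{2/(2H+1)}J_H(D)$, within factors depending only on $H$. 2) Let the noise variance be at most $\sigma^2$, and let the regression functions, now of unlimited size, lie in a space with equivalent $L_4$ and $L_2$ norms. Then the same formula holds for small $\delta$, and tracking is possible if and only if $J_H(D)<\infty$. 3) For $H=1/2$, the quantity $J_H(D)$ is Dudley's integral. 4) In the second setting, some sets $D$ can be tracked but not by any rule linear in the outputs. Others can be tracked on average over time but not at every instant.**

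***Index Terms*—Generalized regression neural networks (GRNN), metric entropy, minimax error, speed of convergence, time-varying environment.**

## I. Introduction

Consider a plant whose characteristic changes while it is being measured,

$$Y_n=\phi_n(X_n)+Z_n,\qquad \phi_n(x)=E[Y_n\mid X_n=x]. \tag{1}$$

Rutkowski [22] showed that a recursive generalized regression neural network (GRNN) can follow $\phi_n$ without a parametric model. His theorems require the increments $\phi_{n+1}-\phi_n$ to be small and the functions themselves to be smooth. These conditions, like those in later work such as [10], are sufficient for particular recursions. They do not tell us whether a given nonstationarity can be tracked at all, or what accuracy the best algorithm achieves.

In a stationary environment, questions of this kind are answered by metric entropy [5], [20], [25]. For changing environments, earlier results fall into three groups.

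a) Finite-dimensional parameters are tracked by dynamic stochastic approximation [4], [13].

b) The error at the current time has been studied for particular nonparametric classes and procedures. See [19] for minimax rates for densities and [7] for weighted least squares.

c) Dynamic regret bounds [1], [2], [17], [21] control the error summed over time. Theorem 7 below shows that this criterion has a different boundary between the possible and the impossible.

The idea that the complexity of the *changes* governs learning appears, for classification, in [3]. To our knowledge, no earlier result determines the current-time error for a general convex set of changes. We do so under either of two moment conditions stated in Section II. Our contributions are the following.

1) For a known input distribution and a given set of changes, we construct an algorithm whose error is bounded by an entropy integral of that set. The initial characteristic need not be smooth, and the noise needs only two moments.
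2) We prove a lower bound that matches for slow drift. There are no logarithmic gaps, and no regularity of the entropy is assumed.
3) Under the second moment condition, we obtain a necessary and sufficient condition for tracking.
4) We show that no choice of kernels and gains makes the GRNN attain this limit in general.

The tracking error turns out to be a *sum* of stationary estimation errors, one for each dyadic length of memory. The main work is to show that the squared errors of infinitely many memory lengths add, with neither reinforcement nor cancellation.

Section II states the problem and Section III the algorithm. Sections IV and V contain the main theorems, and Sections VI and VII their applications. All theorems are proved in the Appendix.

## II. Problem Description

The pairs $(X_n,Y_n)$, $n\ge1$, are independent, and every $X_n$ has distribution $\mu$. The space $L_2(\mu)$ is assumed separable, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. An algorithm produces $\hat\phi_n$ from the observations preceding time $n$.

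### A. Description of the Nonstationarity

Fix $H>0$ and put

$$\ell=\lceil H\rceil,\qquad \theta=\frac1{2H+1},\qquad \gamma=4H\theta=2-2\theta .$$

The letters $c,C$ denote positive constants depending only on $H$, unless stated otherwise.

Let $D\ne\{0\}$ be a bounded convex subset of $L_2(\mu)$ with $D=-D$. The plant is at rest up to time zero: $\phi_n=\phi_0$ for $n\le0$, where $\phi_0\in L_2(\mu)$ is unknown. We assume

$$\nabla_m^\ell\phi_n:=\sum_{i=0}^{\ell}(-1)^i\binom{\ell}{i}\phi_{n-im}\ \in\ \delta_n m^H D,\qquad n,m\ge1, \tag{2}$$

where $(\delta_n)$ is a bounded positive sequence.

Suppose $\delta_n\equiv\delta$. For $H=1$, condition (2) says exactly that $\phi_n-\phi_{n-1}\in\delta D$. For $H=1/2$, changes accumulate on the scale of a random walk. Values $H>1$ describe smooth trends.

### B. The Entropy Integral

Let $N(D,\varepsilon)$ be the least number of closed $\varepsilon$-balls, centered in $D$, that cover $D$. Put $e_0=\sup_{v\in D}\|v\|$ and

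$$e_k=\inf\{\varepsilon:N(D,\varepsilon)\le2^{2^k}\},\qquad k\ge1.$$

These numbers are positive and nonincreasing. Define

$$J=J_H(D)=\sum_{k\ge0}a_k,\qquad a_k=(2^{kH}e_k)^{2\theta}. \tag{3}$$

Splitting the range of integration at the points $e_k$ shows that, within factors depending only on $H$,

$$J_H(D)\asymp\int_0^\infty\big[\varepsilon\,(\log N(D,\varepsilon))^H\big]^{2/(2H+1)}\,\frac{d\varepsilon}{\varepsilon}.$$

### C. Moment Conditions

Let $\sigma>0$. We consider two alternative assumptions.

*Condition A:* $E[Y_n^2\mid X_n]\le\sigma^2$ for all $n$. In this case we put $\mathcal V=L_2(\mu)$.

*Condition B:* $\operatorname{var}[Y_n\mid X_n]\le\sigma^2$ for all $n$. Moreover, $D$ and all $\phi_n$ lie in a given closed subspace $\mathcal V$ on which $\int g^4d\mu\le\kappa\|g\|^4$.

Condition A places no restriction on $\mu$ or $D$. Condition B allows $\phi_n$ to grow without bound. It covers, for example, linear plants with infinitely many independent Gaussian or symmetric binary inputs. It also covers polynomial plants of fixed degree in such inputs.

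For $\delta_n\equiv\delta$, the minimax steady-state error is

$$R(\delta)=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\ \limsup_{n\to\infty}E\|\hat\phi_n-\phi_n\|^2 .$$

We write $R_A$ or $R_B$ according to the condition imposed along with (2).

*Remark 1:* Put $w_i=(-1)^{i+1}\binom\ell i$. Suppose that $\check\phi_n$ may also use $(X_n,Y_n)$, as in [22], and has steady-state root mean square error $\epsilon$. By (2), the predictor $\sum_{i=1}^\ell w_i\check\phi_{n-i}$ then has such error at most $2^\ell\epsilon+\delta e_0$. Access to the current observation therefore affects neither the finiteness of the error nor its order as $\delta\to0$.

## III. Presentation of the Tracking Algorithm

Assume $J<\infty$. Then the closure $\bar D$ is compact. For $n<4\ell$ the algorithm outputs zero. Fix $n\ge4\ell$, and let $L$ be the largest integer with $\ell2^L\le n/2$.

### A. Decomposition by Memory Length

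Define the window means

$$M_j=\sum_{i=1}^{\ell}w_i\,2^{-j}\sum_{m=1}^{2^j}\phi_{n-im},\qquad 0\le j\le L .$$

Averaging (2) over $m$ gives $\phi_n-M_j\in\delta_n2^{jH}D$. Taking $m=n$ in (2) gives $\phi_n-\phi_0\in\delta_nn^HD$. Hence, with $v_j=M_{j-1}-M_j$,

$$\phi_n=\nabla_1^\ell\phi_n+\sum_{j=1}^Lv_j+M_L,\qquad v_j\in2\delta_n2^{jH}D,\qquad M_L\in\phi_0+2\delta_nn^HD. \tag{4}$$

We estimate each $v_j$, and $M_L$, by matching inner products with test functions.

### B. Test Functions and Trimmed Sums

Let $G_0=\{0\}$. For $k\ge1$, choose a $2e_k$-net $G_k\subset D$ with at most $2^{2^k}$ elements, and put

$$F_k=\{g/\|g\|:g\in G_k,\ g\ne0\}.$$

For an array of numbers $T(k,g)$, define the seminorm

$$|T|_*=\sup_{k\ge1}\ \max_{g\in F_k}\ 2^{-k/2}|T(k,g)|. \tag{5}$$

A function $h$ is identified with the array $\langle h,g\rangle$.

Let $\operatorname{Trim}_q$ denote the sum of a finite list after its $q$ entries of largest absolute value are deleted. It is zero if nothing remains. Put $Q=5\ell$ and $q_k=Q2^k$.

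Set $\tilde\phi_t=0$ under Condition A. Under Condition B, set $\tilde\phi_t=\hat\phi_t$, the algorithm's own earlier output. For a unit vector $g\in\mathcal V$, put

$$\zeta_t(g)=(Y_t-\tilde\phi_t(X_t))\,g(X_t),$$

and estimate $\langle M_j,g\rangle$ by

$$\hat M_j(k,g)=\sum_{i=1}^\ell w_i2^{-j}\Big[\operatorname{Trim}_{q_k}\big(\zeta_{n-im}(g)\big)_{m=1}^{2^j}+\sum_{m=1}^{2^j}\langle\tilde\phi_{n-im},g\rangle\Big]. \tag{6}$$

### C. The Estimate

For $1\le j\le L$, choose measurably

$$\hat v_j\in\operatorname*{arg\,min}_{v\in2\delta_n2^{jH}\bar D}\ |\hat M_{j-1}-\hat M_j-v|_* . \tag{7}$$

It remains to estimate $M_L$, which contains the unknown $\phi_0$. Fix a sequence $(\psi_i)$, dense in $\mathcal V$, with $\|\psi_i\|\le i$. Since $2^{kH}e_k\to0$, we can choose integers $k_n$ with

$$\sqrt n\le2^{k_n}=o(n),\qquad n^He_{k_n}\to0 .$$

Let $\mathcal U=\{\psi_i+2\delta_nn^Hg:\ i\le n,\ g\in G_{k_n}\}$. Let $F'$ be the set of normalized differences of distinct elements of $\mathcal U$. Choose $\hat u\in\mathcal U$ to minimize

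$$\max_{g\in F'}|\hat M_L(k_n,g)-\langle u,g\rangle| .$$

The output is

$$\hat\phi_n=\hat u+\sum_{j=1}^L\hat v_j . \tag{8}$$

The algorithm uses $\mu,\mathcal V,D,H$, and $\delta_n$. It does not use $\sigma$ or $\kappa$. Minimum distance estimation of this type goes back to Yatracos [26]; see also [16]. For the use of trimming to obtain exponential confidence from two moments, see [18].

## IV. Speed of Convergence

*Theorem 1:* Let $J<\infty$, let (2) hold, and put $\delta=\limsup_n\delta_n$. Under Condition A, algorithm (8) satisfies

$$\limsup_nE\|\hat\phi_n-\phi_n\|^2\le C\sigma^\gamma\delta^{2\theta}J. \tag{9}$$

Under Condition B, it satisfies

$$\limsup_nE\|\hat\phi_n-\phi_n\|^2\le C\sigma^\gamma\delta^{2\theta}J+C\kappa^{2H}\delta^2J^{2H+1}. \tag{10}$$

In particular, the error tends to zero whenever $\delta_n\to0$, however slowly.

For inputs with a regular density, knowledge of $\mu$ can be dispensed with.

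*Theorem 2:* Let $\mu$ have an unknown density $f$ on $[0,1]^p$, Hölder continuous of some positive order. Suppose $b\le f\le1/b$ for a known $b>0$. Under (2), Condition A, and $J<\infty$, an algorithm not depending on $f$ satisfies (9), with $C$ depending only on $H$ and $b$.

## V. Limits of Tracking

The next bound holds for every $\mu$ and $D$, including the case $J=\infty$.

*Theorem 3:* Let $\sigma,\delta>0$. Consider the environments (1) with $\phi_0=0$ and independent $N(0,\sigma^2)$ noise that satisfy (2) with $\delta_n\equiv\delta$. For every algorithm,

$$\sup_{\text{environments}}\ \limsup_nE\|\hat\phi_n-\phi_n\|^2\ \ge\ c\,\sigma^\gamma\delta^{2\theta}J .$$

Combining the two directions gives the main results.

*Theorem 4 (Optimal Tracking Error):*

a) If each member of $D$ is a bounded function, then

$$c\,\sigma^\gamma J\le\liminf_{\delta\to0}\frac{R_A(\delta)}{\delta^{2\theta}}\le\sup_{\delta>0}\frac{R_A(\delta)}{\delta^{2\theta}}\le C\sigma^\gamma J .$$

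b) Under Condition B, if $J<\infty$ and $0<\delta\le\sigma(\kappa J)^{-H-1/2}$, then

$$c\,\sigma^\gamma\delta^{2\theta}J\le R_B(\delta)\le C\sigma^\gamma\delta^{2\theta}J .$$

*Theorem 5 (Criterion for Tracking):* Under Condition B, the following are equivalent.

i) $J_H(D)<\infty$.

ii) $R_B(\delta)<\infty$ for some $\delta>0$.

iii) $R_B(\delta)\to0$ as $\delta\to0$.

iv) For every positive sequence $\delta_n\to0$, some algorithm achieves $E\|\hat\phi_n-\phi_n\|^2\to0$ in all environments satisfying (2) and Condition B.

*Remark 2:* For $H=1/2$, the error in Theorem 4 is of order

$$\sigma\delta\int_0^\infty\sqrt{\log N(D,\varepsilon)}\,d\varepsilon .$$

This is Dudley's integral [11]. As a bound on the supremum of a Gaussian process it can fail to be sharp, even for ellipsoids [24]. For tracking it is sharp for every $D$ covered by Theorem 4.

*Remark 3:* A bound on the noise variance alone does not suffice in Theorem 1. Take $H=1$ and disjoint sets $B_i$ with $\mu(B_i)=2^{-i}$, $i\ge1$. Let $D$ consist of the functions that are bounded by one and constant on each $B_i$. Then $\log N(D,\varepsilon)=O(\log^2(1/\varepsilon))$, so $J<\infty$.

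With probability at least $1/2$, a run of $2^{i-1}$ inputs misses $B_i$. During this run the value on $B_i$ may move by either of $\pm\delta2^{i-1}$. The worst-case error is therefore at least $\delta^22^{i-3}$ for every $i$.

## VI. Particular Types of Nonstationarity

Theorem 4 reduces a tracking problem to an entropy calculation. Table I follows by inserting known entropy estimates [6], [12], [23] into (3). In the first three rows, $\mu$ is uniform.

**TABLE I. The entropy integral for standard sets of changes**

| Set $D$ | Order of $e_k$ | Conclusion |
|---|---|---|
| Hölder ball of order $r$ on $[0,1]^p$ | $2^{-kr/p}$ | $J<\infty$ iff $r>Hp$ |
| Periodic $L_2$-Sobolev ball of mixed smoothness $r$ on $[0,1]^p$ | $2^{-kr}k^{r(p-1)}$ | $J<\infty$ iff $r>H$ |
| Ball of bounded variation on $[0,1]$ | $2^{-k}$ | $J<\infty$ iff $H<1$ |
| Unit ball of a $d$-dimensional subspace | $2^{-2^k/d}$ | $J\asymp d^{2H\theta}$ |

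The threshold in the second row does not depend on $p$. This parallels the dimension-free tracking range observed in [22] for orthogonal series, whose assumptions involve mixed derivatives.

*Example 1 (Combined Nonstationarity):* The concluding model of [22] is

$$\phi_n(x)=\alpha_n\phi(\omega_nx-\lambda_n)+\beta_n,\qquad x\in[0,1]^p .$$

Let $\phi$ have bounded derivatives up to an integer order $r+1$. Let $\alpha_n,\omega_n,\beta_n$ and the noise variance be bounded. Suppose that all four sequences change by at most $\delta m^H$ in $m$ steps, where $H\le1$.

By the mean value theorem, (2) holds with $D$ a ball of $C^r$, and Condition A holds as well. If $r>Hp$ and the input density is as in Theorem 2, the error is $O(\delta^{2/(2H+1)})$. This is the same order as for tracking a single number.

*Example 2 (Sparse Changes):* Let $D$ be the convex hull of $\pm g_1,\dots,\pm g_d$, where $d\ge2$ and the $g_i$ are bounded and orthonormal. Schütt's estimates [23] give

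$$J\asymp\begin{cases}(\log d)^{2H\theta},&H<1/2,\\ (\log d)^{3/2},&H=1/2,\\ d^{(2H-1)\theta},&H>1/2.\end{cases}$$

Thus the cost of dimension changes from logarithmic to polynomial at the random-walk scale.

## VII. Linear Rules and Time-Averaged Error

In this section $x=(x^{(1)},x^{(2)},\dots)$ has independent symmetric $\pm1$ coordinates, and $\mathcal V$ is their closed span. The norm inequality of Condition B holds with $\kappa=3$. We take $\delta_n\equiv\delta$.

Call a rule *linear* if $\hat\phi_n=\sum_{t<n}Y_tK_{n,t}$, where the functions $K_{n,t}\in L_2(\mu)$ may depend arbitrarily on the inputs. Up to the convention in Remark 1, this includes the GRNN with any kernels and gains fixed in advance. It also includes weighted least squares and the Kalman filter with zero prior mean.

*Theorem 6:* Let $D=\{\sum_iv_ix^{(i)}:\sum_ii^H|v_i|\le1\}$. Then $R_B(\delta)=O(\delta^{2\theta})$ as $\delta\to0$. For every $\delta>0$, every linear rule has infinite worst-case steady-state error.

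*Theorem 7:* Let $H=1$ and $D=\{\sum_iv_ix^{(i)}:\sum_iv_i^2/\xi_i^2\le1\}$, where $\xi_i$ is proportional to $i^{-1}\log^{-3/2}(i+1)$ and $\sum_i\xi_i=1$. Consider the environments satisfying (2) and Condition B, with $\phi_0=0$ and $0<\delta\le\sigma$. There is an algorithm with

$$\frac1N\sum_{n=1}^NE\|\hat\phi_n-\phi_n\|^2\le6\sigma^{4/3}\delta^{2/3}\qquad\text{for all }N .$$

Nevertheless, every algorithm has infinite worst-case steady-state error over these environments.

## VIII. Summary and Discussions

Under the assumptions of Theorem 4, a single number computed from the set of changes determines the best tracking error for slow drift. Under Condition B, its finiteness decides whether tracking is possible.

The results have several limits. The error is integrated over $x$, whereas [22] treats a fixed point. Under Condition A, we prove that $J=\infty$ excludes the rate $\delta^{2\theta}$, but we do not exclude slower rates. We have not shown that the second term of (10) is necessary. Finally, algorithm (8) needs $D$, $H$, and a bound on the speed, and it is not computationally efficient for general $D$.

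## APPENDIX

The first lemma shows that the errors of different memory lengths are almost orthogonal. The way its cross terms are summed is in the spirit of Cotlar [9].

*Lemma 1:* Let $J<\infty$ and $s,\delta>0$. There are numbers $\rho_j(s,\delta)\ge0$, $j\in\mathbb Z$, with

$$\sum_j\rho_j(s,\delta)\le Cs^\gamma\delta^{2\theta}J$$

and the following property. If $I\subset\mathbb Z$ is finite, and $h_j\in\delta2^{jH}\bar D$ and $|h_j|_*\le s2^{-j/2}$ for $j\in I$, then

$$\Big\|\sum_{j\in I}h_j\Big\|^2\le\sum_{j\in I}\rho_j(s,\delta).$$

*Proof:* Define

$$r_j=\min_{k\ge0}\big(\delta2^{jH}e_k+s2^{(k-j)/2}\mathbf 1_{\{k\ge1\}}\big).$$

We first bound $\sum_jr_j^2$. Put $t_k=(s^22^k/(\delta^2e_k^2))^\theta$ and $t_{-1}=0$. The $t_k$ increase to infinity, and

$$\delta^2t_k^{2H}e_k^2=s^22^k/t_k=s^\gamma\delta^{2\theta}a_k .$$

If $t_{k-1}<2^j\le t_k$, using this $k$ in the minimum gives

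$$r_j^2\le s^\gamma\delta^{2\theta}\big[2a_k(2^j/t_k)^{2H}+4a_{k-1}t_{k-1}2^{-j}\big],$$

with the second term absent for $k=0$. Summing the geometric series in $j$ yields

$$\sum_{j\in\mathbb Z}r_j^2\le Cs^\gamma\delta^{2\theta}J. \tag{11}$$

Now take $i\le j$ in $I$ and any $k\ge0$. Put

$$\alpha=2\delta2^{iH}e_k,\qquad\beta=s2^{(k-j)/2}\mathbf 1_{\{k\ge1\}} .$$

There is $g\in\delta2^{iH}G_k$ with $\|h_i-g\|\le\alpha$. By (5), $|\langle h_j,g\rangle|\le\beta\|g\|$. Therefore

$$|\langle h_i,h_j\rangle|\le\beta(\|h_i\|+\alpha)+\alpha\|h_j\|. \tag{12}$$

For $i=j$, this quadratic inequality gives $\|h_j\|\le\frac32(\alpha+\beta)$. Hence $\|h_j\|\le3r_j$.

For $i<j$, let $m=\lfloor(i+j)/2\rfloor$, and use in (12) the $k$ that attains $r_m$. Then

$$\alpha\le2\cdot2^{-(m-i)H}r_m,\qquad\beta\le2^{-(j-m)/2}r_m .$$

Consequently, for all $i,j\in I$,

$$|\langle h_i,h_j\rangle|\le C2^{-c|i-j|}\big(r_i^2+r_j^2+r_{\lfloor(i+j)/2\rfloor}^2\big). \tag{13}$$

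Let $\rho_j$ be the sum of the right side of (13) over $i\in\mathbb Z$. For fixed $i-j$, each of the three indices is a translate of $j$. Thus $\sum_j\rho_j\le C\sum_jr_j^2$, and (11) completes the proof. ∎

The second lemma uses the standard exponential supermartingale method [14].

*Lemma 2:* Let $\zeta_1,\dots,\zeta_\tau$ be square integrable and adapted to a filtration. Write $E_m$ for conditional expectation given the past of $\zeta_m$. For $\Sigma>0$, $y\ge1$, and an integer $q\ge1$,

$$P\Big(\Big|\operatorname{Trim}_q(\zeta_m)-\sum_mE_m\zeta_m\Big|>4y\sqrt{q\Sigma},\ \ \sum_mE_m\zeta_m^2\le\Sigma\Big)\le3(e/y)^q .$$

*Proof:* Let $\Omega$ be the event $\sum_mE_m\zeta_m^2\le\Sigma$. Put $U=\sqrt{y\Sigma/q}$ and $\zeta_m'=\zeta_m\mathbf 1_{\{|\zeta_m|\le U\}}$. Let $N_U$ count the indices with $|\zeta_m|>U$.

By the conditional Chebyshev inequality, $y^{N_U}\exp(-y\sum_mE_m\zeta_m^2/U^2)$ has expectation at most one. Hence $P(N_U>q,\Omega)\le(e/y)^q$.

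Since $e^x\le1+x+x^2$ for $|x|\le1$, both variables

$$\exp\Big(\pm\sum_m(\zeta_m'-E_m\zeta_m')/U-\sum_mE_m\zeta_m^2/U^2\Big)$$

have expectation at most one. So on $\Omega$, apart from an event of probability at most $2y^{-q}$,

$$\Big|\sum_m(\zeta_m'-E_m\zeta_m')\Big|\le\Sigma/U+Uq\log y .$$

On $\Omega$ we also have $\sum_m|E_m(\zeta_m-\zeta_m')|\le\Sigma/U$. If $N_U\le q$, the trimmed sum differs from $\sum_m\zeta_m'$ by at most $qU$. The three errors total at most

$$\sqrt{q\Sigma}\,\big(2/\sqrt y+\sqrt y+\sqrt y\log y\big)\le4y\sqrt{q\Sigma}.\qquad∎$$

### Proof of Theorem 1

Put $W_t=\sigma^2$ under Condition A, and $W_t=\sigma^2+\kappa\|\hat\phi_t-\phi_t\|^2$ under Condition B. Condition on the data before time $t$, and let $g\in\mathcal V$ be a unit vector. Then $\zeta_t(g)$ has mean $\langle\phi_t-\tilde\phi_t,g\rangle$ and second moment at most $W_t$. Under Condition B, the latter follows from the Cauchy–Schwarz inequality, since $\hat\phi_t\in\mathcal V$.

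By construction and by (2),

$$\|\hat\phi_n\|\le n+C\delta_nn^He_0,\qquad\|\phi_n\|\le\|\phi_0\|+\delta_nn^He_0. \tag{14}$$

All moments below are therefore finite. Define

$$s^2=\max_{n/2\le t<n}EW_t,\qquad\bar W_j=\max_{1\le i\le\ell}2^{-j}\sum_{m=1}^{2^j}W_{n-im}.$$

Then $E\bar W_j\le\ell s^2$.

*Step 1: Accuracy of the trimmed sums.* Apply Lemma 2 to the $\ell$ lists in (6), each in chronological order. For $z>0$ and $y\ge1$, we obtain

$$P\Big(|\hat M_j(k,g)-\langle M_j,g\rangle|>Cy\sqrt{z2^{k-j}},\ \bar W_j\le z\Big)\le3\ell(e/y)^{q_k}. \tag{15}$$

We have $|F_k|\le e^{q_k}$. For $y\ge e^4$, the sum of the right side of (15) over $k\ge1$ and $g\in F_k$ is thus at most $3\ell\sum_{k\ge1}y^{-q_k/2}\le6\ell y^{-Q}$.

Take $z=s^2y^Q$. Markov's inequality gives $P(\bar W_j>z)\le\ell y^{-Q}$. Hence

$$P\big(2^{j/2}|\hat M_j-M_j|_*>Csy^{1+Q/2}\big)\le7\ell y^{-Q}. \tag{16}$$

*Step 2: Summation over memory lengths.* Put $h_j=\hat v_j-v_j$ and $B_j=2^{j/2}|h_j|_*$. By (4) and (7), $h_j\in4\delta_n2^{jH}\bar D$ and

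$$|h_j|_*\le2|\hat M_{j-1}-M_{j-1}|_*+2|\hat M_j-M_j|_* .$$

By (16), $P(B_j>sx)\le Cx^{-\gamma'}$ for all $x>0$, where $\gamma'=2Q/(Q+2)$. Since $Q>4H$, we have $\gamma'>\gamma$.

Partition $\{1,\dots,L\}$ into the random sets

$$I_0=\{j:B_j\le s\},\qquad I_\nu=\{j:2^{\nu-1}s<B_j\le2^\nu s\},\quad\nu\ge1 .$$

The numbers $\rho_j$ of Lemma 1 are deterministic, so

$$E\Big\|\sum_{j\in I_\nu}h_j\Big\|^2\le\sum_jP(j\in I_\nu)\,\rho_j(2^\nu s,4\delta_n)\le C2^{-\nu(\gamma'-\gamma)}s^\gamma\delta_n^{2\theta}J .$$

Minkowski's inequality, applied to the sum over $\nu$, gives

$$E\Big\|\sum_{j=1}^Lh_j\Big\|^2\le Cs^\gamma\delta_n^{2\theta}J. \tag{17}$$

*Step 3: The longest window.* Let $u^*$ be a point of $\mathcal U$ nearest to $M_L$. By (4),

$$d_n:=\|u^*-M_L\|\le\min_{i\le n}\|\psi_i-\phi_0\|+4\delta_nn^He_{k_n}\to0 .$$

Put $\Delta=\max_{g\in F'}|\hat M_L(k_n,g)-\langle M_L,g\rangle|$. The criterion defining $\hat u$ is at most $d_n+\Delta$ at $u^*$, and hence also at $\hat u$. Testing with the normalized difference of these two points gives $\|\hat u-u^*\|\le2(d_n+\Delta)$.

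By (14), $\bar W_L$ is bounded by a polynomial in $n$. Apply (15) with $y=e^4$ to every $g\in F'$, and to the $O(\log n)$ values $z=1,2,4,\dots$ needed to reach this bound. For large $n$ we have $|F'|\le e^{q_{k_n}}$, and $q_{k_n}\ge\sqrt n$. So, outside an event of probability at most $e^{-\sqrt n}$,

$$\Delta^2\le C(1+\bar W_L)\,2^{k_n}/n .$$

On the exceptional event, $\|\hat u-M_L\|$ is still polynomially bounded. Therefore $E\|\hat u-M_L\|^2\le o(1)(1+s^2)$.

*Step 4: Conclusion.* Write $\mathcal E_n=E\|\hat\phi_n-\phi_n\|^2$. By (4), (17), and Step 3,

$$\mathcal E_n\le Cs^\gamma\delta_n^{2\theta}J+3\|\nabla_1^\ell\phi_n\|^2+o(1)(1+s^2). \tag{18}$$

Under Condition A, $s=\sigma$ and

$$\|\nabla_1^\ell\phi_n\|^2\le\min(\delta_ne_0,2^\ell\sigma)^2\le C\sigma^\gamma\delta_n^{2\theta}a_0 .$$

This proves (9).

Under Condition B, put $\mathcal E_n^*=\max_{n/2\le t<n}\mathcal E_t$, so that $s^2=\sigma^2+\kappa\mathcal E_n^*$. Then $s^\gamma\le\sigma^\gamma+(\kappa\mathcal E_n^*)^{1-\theta}$. By Young's inequality,

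$$C(\kappa\mathcal E_n^*)^{1-\theta}\delta_n^{2\theta}J\le\tfrac14\mathcal E_n^*+C'\kappa^{2H}\delta_n^2J^{2H+1}.$$

Also $\|\nabla_1^\ell\phi_n\|^2\le\delta_n^2e_0^2\le\delta_n^2J^{2H+1}$, and $\kappa\ge1$. For large $n$, (18) thus gives

$$\mathcal E_n\le\tfrac12\mathcal E_n^*+C\sigma^\gamma\delta_n^{2\theta}J+C\kappa^{2H}\delta_n^2J^{2H+1}+o(1).$$

By induction, $(\mathcal E_n)$ is bounded. Since $\limsup\mathcal E_n^*=\limsup\mathcal E_n$, inequality (10) follows. ∎

### Proof of Theorem 2

We work in $L_2(dx)$. This changes the norms and $J$ only by factors depending on $H$ and $b$. Constants in this proof may depend on both.

Let $\hat f$ be the histogram of the inputs $X_t$, $t<n/2$, with about $\sqrt n$ equal cubic cells, clipped to $[b,1/b]$. Put $\epsilon=(\log n)^{-3}$. By Hölder continuity and Bernstein's inequality, $\|f/\hat f-1\|_\infty\le\epsilon$ outside an event whose probability decays faster than every power of $n$. By (14), that event contributes $o(1)$ to the error. We condition on a histogram satisfying the bound. It is independent of the observations used in (6).

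Make two changes to the algorithm:

- replace $Y_t$ by $Y_t/\hat f(X_t)$;
- in step $j$ of (7), replace the weight $2^{-k/2}$ of (5) by $(2^{k/2}+\epsilon2^{j/2})^{-1}$.

Now (15) holds with the constant $W_t=s^2:=\sigma^2b^{-3}$ and with $M_jf/\hat f$ in place of $M_j$. Since $|M_j|\le2^\ell\sigma$, these two functions are within $C\sigma\epsilon$ of each other. Taking $z=s^2$ in (15) and arguing as before, we obtain variables $B_j$ such that

$$|\langle h_j,g\rangle|\le B_j(2^{(k-j)/2}+\epsilon)\quad(k\ge1,\ g\in F_k),\qquad P(B_j>sx)\le Cx^{-Q}.$$

Repeat the proof of Lemma 1 for the set $I_\nu$. In (12), $\beta$ increases by $2^\nu s\epsilon$. Each bound (13) therefore increases by at most $C_14^\nu\epsilon$, where by (11) the number $C_1$ does not depend on $n$, $\nu$, $i$, or $j$.

The bound for $E\|\sum_{j\in I_\nu}h_j\|^2$ thus increases by $O(2^{-\nu(Q-2)}\epsilon L^2)$. Since $Q>2$ and $\epsilon L^2\to0$, (17) holds up to an additive $o(1)$. In Step 3, $\Delta$ increases by at most $C\sigma\epsilon$. Step 4 is unchanged. ∎

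### Proof of Theorem 3

We superpose one hard stationary problem for each entropy level, with all of them culminating at the same instant.

*Step 1: Finite sets of changes.* Let

$$\Gamma=\{0\}\cup\{k\ge2:a_k\ge a_{k-1}/2\}.$$

We have $a_1\le2a_0$, and every omitted term with $k\ge2$ is less than half its predecessor. Hence $\sum_{k\in\Gamma}a_k\ge J/6$.

For each $k\in\Gamma$ there is a finite set $S_k\subset D$ with

$$\log_2|S_k|\ge\max(2,2^{k-1}),\qquad e_k/3\le\|v-v'\|\le Ce_k\quad(v\ne v'\text{ in }S_k). \tag{19}$$

For $k=0$, take $\{\pm v,\pm v/3\}$ with $v\in D$ and $\|v\|\ge e_0/2$.

For $k\ge2$, the definition of $e_k$ provides $2^{2^k}$ points of $D$ at mutual distances greater than $e_k/2$. Cover $D$ by $2^{2^{k-1}}$ balls of radius $2e_{k-1}$. One ball contains at least $2^{2^{k-1}}$ of the points. Finally, $e_{k-1}\le Ce_k$ because $k\in\Gamma$. This proves (19).

*Step 2: An admissible episode.* Fix a finite set $\Gamma'\subset\Gamma$. Put

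$$T_k=\Big(\frac{\sigma^22^k}{\delta^2e_k^2}\Big)^\theta,\qquad\text{so that}\qquad T_{k+1}\ge2^\theta T_k .$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $(-1,1)$. An *episode* centered at time $n$ is

$$\phi_t=\eta\delta\sum_{k\in\Gamma'}\chi_k(t-n)\,v_k,\qquad\chi_k(t)=T_k^H\chi(t/T_k),\qquad v_k\in S_k, \tag{20}$$

where $\eta>0$ is a small constant depending only on $H$. We claim that

$$\sum_k|\nabla_m^\ell\chi_k(t)|\le Cm^H\qquad\text{for all }t\text{ and }m. \tag{21}$$

The terms with $T_k\le m$ contribute at most $2^\ell\sum_{T_k\le m}T_k^H\le Cm^H$.

For $T_k>m$, write the difference as an integral of the derivative $\chi_k^{(\ell)}$ over $[0,m]^\ell$. This derivative is bounded by $CT_k^{H-\ell}\le Cm^{H-\ell}$. It vanishes unless its argument has modulus in $[T_k/2,T_k]$, and at most $C$ of these intervals contain a given point. These terms therefore also contribute at most $Cm^H$, which proves (21).

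Now place infinitely many episodes on disjoint intervals of positive times. A difference $\nabla_m^\ell\phi_t$ involves at most $\ell+1$ episodes. By (21) and the convexity and symmetry of $D$, condition (2) holds for small $\eta$, whatever $v_k$ are chosen in each episode.

*Step 3: Splitting the noise.* In one episode, draw the $v_k$ independently and uniformly from $S_k$. Put $c_0=1-2^{-\theta/2}$. For every $m\ge1$,

$$\sum_{k:\,T_k>m}c_0\sqrt{m/T_k}\le1 .$$

We may therefore write $Z_{n-m}$ as a sum of independent centered Gaussian variables $Z_{m,k}$, one for each $k\in\Gamma'$ with $T_k>m$, plus an independent remainder. Here $Z_{m,k}$ has variance $c_0\sigma^2\sqrt{m/T_k}$.

Give the algorithm all inputs, all remainders, and the separate records

$$Y_{m,k}=\eta\delta\,\chi_k(-m)\,v_k(X_{n-m})+Z_{m,k},\qquad1\le m<T_k,\quad k\in\Gamma'.$$

The original observations can be reconstructed from these data, so the Bayes risk can only decrease. The likelihood now factors over $k$, and the $v_k$ are independent under the posterior. The Bayes risk for $\phi_n$ is thus exactly

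$$\eta^2\delta^2\sum_{k\in\Gamma'}T_k^{2H}\,E\big\|v_k-E[v_k\mid\text{inputs and record }k]\big\|^2. \tag{22}$$

*Step 4: The cost of each record.* For $v,v'\in S_k$, the Kullback–Leibler divergence between the joint laws of the inputs and record $k$ is at most

$$\frac{\eta^2\delta^2T_k^{2H}\|v-v'\|^2}{2c_0\sigma^2}\sum_{1\le m<T_k}\sqrt{T_k/m}\ \le\ \frac{C\eta^2\delta^2T_k^{2H+1}e_k^2}{\sigma^2}=C\eta^22^k .$$

For small $\eta$, this is at most $\frac14\log|S_k|$. Since $|S_k|\ge4$, Fano's inequality shows that every rule for identifying $v_k$ errs with probability at least $1/4$. By (19), the expectation in (22) is at least $ce_k^2$. Hence (22) is at least

$$c\,\sigma^\gamma\delta^{2\theta}\sum_{k\in\Gamma'}a_k. \tag{23}$$

*Step 5: One environment.* Fix an algorithm, and choose the episodes in succession. Once the earlier episodes are fixed, their data are independent of the new $v_k$. Some choice of the new $v_k$ therefore makes the error at the new center at least (23). Later episodes do not affect that error.

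In the resulting environment, the upper limit of the error is at least (23). Taking the supremum over $\Gamma'$ completes the proof. ∎

### Proof of Theorem 4

In b), the restriction on $\delta$ makes the second term of (10) no larger than the first. Theorems 1 and 3 then give the claim. The upper bound in a) is (9).

For the lower bound in a), use the preceding construction with noise variance $\sigma^2/2$. Fix $\Gamma'$. The sets $S_k$ do not depend on $\delta$ and consist of finitely many bounded functions. Since $\delta T_k^H=O(\delta^\theta)$, the functions (20) are bounded by $\sigma/\sqrt2$ for small $\delta$. Condition A then holds, and (23) gives

$$\liminf_{\delta\to0}\delta^{-2\theta}R_A(\delta)\ge c\,\sigma^\gamma\sum_{k\in\Gamma'}a_k .$$

It remains to take the supremum over $\Gamma'$. ∎

### Proof of Theorem 5

Theorem 1 shows that i) implies iii) and iv). Clearly iii) implies ii), and Theorem 3 shows that ii) implies i). It remains to show that iv) fails when $J=\infty$.

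For each $\nu\ge1$, take an episode (20) with speed $2^{-\nu}$. Choose its set $\Gamma'$ so large that (23) is at least one. Place these episodes on disjoint intervals, with centers $n_\nu$ and profiles $\chi_{\nu,k}$. Define

$$d_\nu(t)=\eta2^{-\nu}\sup_{m\ge1}m^{-H}\sum_k|\nabla_m^\ell\chi_{\nu,k}(t-n_\nu)| .$$

By (21), $d_\nu(t)\le C2^{-\nu}$. For fixed $\nu$, we have $d_\nu(t)\to0$ as $t\to\infty$, because a nonzero difference then requires $m\to\infty$. By dominated convergence,

$$\delta_t:=1/t+\sum_\nu d_\nu(t)\to0 .$$

Condition (2) holds with this sequence for every choice of the $v_k$. By Step 5 of the proof of Theorem 3, every algorithm has an environment in which its error is at least one at every $n_\nu$. ∎

### Proof of Theorem 6

The $m$th entropy number of the diagonal operator $(i^{-H}):\ell_1\to\ell_2$ is $O(m^{-H-1/2})$ [8]. Thus $e_k\le C2^{-k(H+1/2)}$ and $J<\infty$. The first claim follows from Theorem 1.

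For the second, put $\epsilon_k=2^{-(k+1)H}$. Use episodes (20) with any finite set $\Gamma'$ of nonnegative integers, with $\epsilon_k$ in place of $e_k$ in the definition of $T_k$, and with

$$S_k=\{\pm\epsilon_kx^{(i)}:2^k\le i<2^{k+1}\}\subset D .$$

The average risk of a linear rule depends only on the first two moments of the $v_k$. In computing it, we may therefore replace each $v_k$ by a centered Gaussian vector on the same $2^k$ coordinates, with covariance $\epsilon_k^22^{-k}I$. The risk is then at least (22) for this Gaussian prior.

Given record $k$, the posterior precision matrix of $v_k$ has expectation at most

$$\big(2^k\epsilon_k^{-2}+C\delta^2T_k^{2H+1}/\sigma^2\big)I=(1+C)\,2^k\epsilon_k^{-2}I .$$

The trace of the inverse is convex and decreasing on positive definite matrices. By Jensen's inequality, the expected posterior variance is at least $\epsilon_k^2/(1+C)$. Each $k$ thus contributes at least $c\sigma^\gamma\delta^{2\theta}$ to (22). Apply Step 5 of the proof of Theorem 3 to the original finite prior, and let $|\Gamma'|\to\infty$. ∎

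### Proof of Theorem 7

The set $D$ contains a $2^k$-dimensional ball of radius $\xi_{2^k}$. Comparing volumes gives $e_k\ge\xi_{2^k}/2$, so $a_k\ge c/k$ for $k\ge1$. Hence $J=\infty$, and Theorem 3 gives the last claim.

For the first claim we use a standard potential argument, as in [15]. Put $\eta=(\delta/\sigma)^{2/3}\le1$, $\hat\phi_1=0$, and

$$\hat\phi_{n+1}(x)=\hat\phi_n(x)+\eta\,(Y_n-\hat\phi_n(X_n))\sum_i\xi_iX_n^{(i)}x^{(i)} .$$

Define $\Phi(\sum_iv_ix^{(i)})=\sum_iv_i^2/\xi_i$. Put $h_n=\phi_n-\hat\phi_n$ and $\Phi_n=\Phi(\phi_n-\hat\phi_{n+1})$, so that $\Phi_0=0$.

Since $\phi_n-\phi_{n-1}\in\delta D$, convexity of $\Phi$ and the Cauchy–Schwarz inequality give $\Phi(h_n)\le\Phi_{n-1}+2\delta\|h_n\|$. Expanding the update gives

$$E\Phi_n\le E\Phi(h_n)-(2\eta-\eta^2)E\|h_n\|^2+\eta^2\sigma^2 .$$

Using $2\delta\|h_n\|\le\frac\eta2\|h_n\|^2+2\delta^2/\eta$, we obtain

$$E\Phi_n\le E\Phi_{n-1}-\tfrac\eta2E\|h_n\|^2+2\delta^2/\eta+\eta^2\sigma^2 .$$

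Summing over $n\le N$ bounds the average error by $4\delta^2/\eta^2+2\eta\sigma^2=6\sigma^{4/3}\delta^{2/3}$. ∎
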